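# Short-Sighted Planning Without Learning: The Cost of the Best Solver

Claude

*Autonomous unpublished manuscript*

## Abstract

Trevizan and Veloso gave two planners that solve a Stochastic Shortest Path Problem (SSP) through short-sighted SSPs of depth $t$. The first, NoLearning-SSiPP, keeps nothing between planning calls and leaves the choice of solver open. Only the second, SSiPP, which learns a value function, comes with a termination guarantee. We ask how well the first can do with the best possible solver, where a solver may randomize but sees only the current short-sighted SSP under the zero heuristic.

Consider SSPs with at most $n$ non-goal states, action costs at least 1, no goal costs, and optimal expected cost at most $B$ from every state. We prove that, for fixed $n$ and $t$, the best worst-case expected cost is $\Theta(B^{\lceil n/(t+1)\rceil})$. This is attained by a solver that knows $n$ and $B$, picks one goal of the short-sighted SSP at random and penalizes the others. When all three parameters vary, $\min(n,B)\ge 8t$ and the number of actions is unrestricted, the best cost is $(nB)^{\Theta(\min(n,B)/t)}$. A solver with no parameters attains this bound, while every deterministic solver loops forever on some problem.

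## 1 Introduction

Replanners act in large probabilistic domains by repeatedly solving a small problem built around the current state. Some, such as RTDP (Barto, Bradtke, and Singh 1995), record what they find in a value function, which may grow as large as the state space. Others, such as FF-Replan (Yoon, Fern, and Givan 2007), learn no values.

Trevizan and Veloso (2012a) proposed one planner of each kind. Both solve *short-sighted* SSPs, which contain the states reachable in at most $t$ actions, and both execute at least $t$ actions between replannings. For the learning planner, SSiPP, they established termination and asymptotic optimality. The other planner, NoLearning-SSiPP, accepts any solver for the short-sighted SSPs, and its cost was not analyzed.

In this work we ask whether a good solver can take the place of learning. Is there a solver with which NoLearning-SSiPP always reaches the goal, and what is the least expected cost that any solver can guarantee?

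Let $\mathrm{NL}(n,t,B)$ be this cost, for the zero heuristic and for SSPs with at most $n$ non-goal states, action costs at least 1, no goal costs and optimal values at most $B$. The solver may use fresh random bits in each call, but it has no memory. Our main result is that, for fixed $n$ and $t$,

$$\mathrm{NL}(n,t,B)=\Theta\big(B^{\lceil n/(t+1)\rceil}\big)\qquad\text{as } B\to\infty .$$

For comparison, SSiPP pays at most $nB$ at every depth. Without learning, a cost linear in $B$ can be guaranteed if and only if $t\ge n-1$.

The proof identifies the source of the exponent. Loops that fit inside a short-sighted SSP add nothing to it, and it is at most one plus the number of disjoint loops of an optimal policy that do not fit.

The constants hidden above depend heavily on $n$, so we also treat all three parameters together. With any number of actions allowed and $\min(n,B)\ge 8t$, we determine $\log \mathrm{NL}(n,t,B)$ up to an absolute constant factor.

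Section 2 discusses earlier work and Section 3 fixes the notation. Section 4 defines our solver. Section 5 proves that it terminates, and Section 6 bounds its exponent. Section 7 gives lower bounds for all solvers, and Section 8 concludes.

## 2 Related Work

Later work on short-sighted planning changes the shape of the subproblems (Trevizan and Veloso 2012b) or adds labeling (Trevizan and Veloso 2014; Pineda, Wray, and Zilberstein 2017). For finite-horizon problems, Efroni, Ghavamzadeh, and Mannor (2020) show that look-ahead $h$ improves the regret bound of RTDP by a factor of $h$. All these guarantees rely on stored values.

Agents without memory have mostly been studied as random walks. Uniformly random actions take exponential time in "combination lock" domains (Whitehead 1991; Koenig and Simmons 1996), and Liu and Brunskill (2018) give conditions under which they are efficient. Our hard problems borrow the reset structure of these locks.

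The closest models come from local routing. Bose, Carmi, and Durocher (2013) determine the radius of sight needed for deterministic routing in undirected graphs. Ikeda, Kubo, and Yamashita (2009) obtain optimal $O(n^2)$ hitting times in undirected graphs by using the degrees of neighbors. Chen et al. (2009) prove an $\Omega(n^2)$ bound for all randomized memoryless routing algorithms in convex subdivisions, and our notion of solver is the analogue of theirs. In these models moves are deterministic and reversible, so the dependence on $B$ studied here does not arise.

Exploring by a random but temporally extended choice is a familiar idea (Osband, Van Roy, and Wen 2016; Dabney, Ostrovski, and Barreto 2021), and our solver is of this kind. Its analysis uses the Markov loop measure and a variant of the last-exit decomposition behind loop-erased walks (Lawler and Limic 2010; Le Jan 2011). Lemma 5 is a non-asymptotic bound in the spirit of the hierarchy of cycles of Freidlin and Wentzell (1984).

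To our knowledge, no earlier work bounds the cost of the best memoryless planner with sight $t$ in general SSPs.

## 3 Background

An SSP has a finite state set $S$, an initial state, a set of goals, a finite action set $A$, transition probabilities $P(s'|s,a)$ and action costs $C(s,a)$. We take goals to be terminal and free of cost, and merge them into one state $g$. We write $X=S\setminus\{g\}$. States carry distinct names, which may be arbitrary integers.

A policy maps states to actions. The least expected cost of reaching $g$ from $s$ is $V^*(s)$. If action costs are positive and a goal is reachable from every state, then some policy is optimal from all states and reaches a goal with probability 1 (Bertsekas and Tsitsiklis 1991).

**Definition 1.** For positive integers $n$ and $B$, let $\mathcal S(n,B)$ be the class of SSPs with $|X|\le n$, all action costs at least 1, and $V^*(s)\le B$ for all $s$.

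Let $\delta(s,x)$ be the least number of actions with which $x$ can be reached from $s$ with positive probability. Fix a depth $t\ge1$.

**Definition 2** (Trevizan and Veloso 2012a). For $s\in X$, the *short-sighted SSP* $\mathbb S_{s,t}$ has initial state $s$ and non-goal states
$$I(s)=\{x\in X:\delta(s,x)<t\}.$$
Its goal set $G_s$ consists of the states at distance exactly $t$ from $s$, together with $g$ if $\delta(s,g)\le t$. It contains the transitions and costs of the states in $I(s)$ only. Reaching $y\in G_s\setminus\{g\}$ costs $H(y)$, where the heuristic $H$ is zero by default.

Note that $|G_s|\le n$. One action increases $\delta(s,\cdot)$ by at most 1, so a trajectory leaves $I(s)$ only through $G_s$. For the same reason, a trajectory from $s$ to a state at distance at least $t$ visits each of the distances $0,1,\dots,t$.

```
NOLEARNING-SSIPP(SSP, t)
  s ← initial state
  while s ≠ g do
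      π ← SSP-SOLVER(S_{s,t})
      execute π until a state y in G_s is reached
      s ← y
```
**Algorithm 1:** The non-learning planner of Trevizan and Veloso (2012a).

We refer to one iteration of the loop as a *call*, and to $s$ as its *root*. SSiPP differs from Algorithm 1 in that it keeps a table $V$ and uses it as the heuristic. It solves $\mathbb S_{s,t}$ optimally and stores the optimal values of all states of $I(s)$ in $V$. The following baseline comes from the standard potential argument for RTDP (see Efroni et al. 2019).

**Theorem 1.** *Starting from $V=0$, SSiPP reaches $g$ at expected cost at most $nB$ on every SSP in $\mathcal S(n,B)$.*

*Proof.* The zero function is admissible and monotone, and Bellman updates preserve both properties. Each update of SSiPP is a limit of Bellman updates, so the entries of $V$ never decrease and never exceed $B$. The expected cost of a call equals the new value of its root minus the expected value of the state where it ends. Summing over calls, the expected total cost is at most the expected sum of the increases at the roots. This sum is at most $nB$. ∎

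## 4 The Random-Target Solver

We first state precisely the question to be answered.

**Definition 3** (solver). A *solver* maps each short-sighted SSP to a probability distribution over policies that reach its goals with probability 1. Every call samples from this distribution independently of the past. We define $\mathrm{NL}(n,t,B)$ as the infimum, over solvers, of the worst-case expected total action cost of Algorithm 1 on $\mathcal S(n,B)$ with $H=0$. The solver may depend on $n$, $t$ and $B$.

Algorithm 2 is the solver that we analyze. It solves a single short-sighted SSP optimally, after replacing the goal costs by random ones. The penalty $M$ will be random in Section 5 and constant in Section 6.

```
RANDOM-TARGET(S_{s,t})
  draw a target y uniformly from G_s
  draw a penalty M independently of y
  set the goal cost to 0 at y and to M at every other state of G_s
  return an optimal policy for the resulting SSP
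```
**Algorithm 2:** A solver for short-sighted SSPs. Ties are broken by any fixed rule.

In Sections 4–6, fix an SSP in $\mathcal S(n,B)$ and an optimal policy $\pi^*$ for it. A *run* is a random trajectory of $\pi^*$. For a run from $s$, let:

- $c(s)$ be the expected cost paid until the run first leaves $I(s)$, so that $1\le c(s)\le B$; and
- $q(s,y)$ be the probability that it first leaves $I(s)$ at $y$, so that $\sum_{y\in G_s}q(s,y)=1$.

The solver does not know $\pi^*$, but it can compete with $\pi^*$ on one exit at a time.

**Lemma 2.** *For root $s$, target $y$ and penalty $M$, let $c_y$ be the expected action cost of the returned policy, and let $a_y$ be its probability of ending at $y$. Then*
$$c_y\le c(s)+M\,(a_y-q(s,y)).\tag{1}$$
*In particular, $c_y\le B+M$ and $a_y\ge q(s,y)-c(s)/M$.*

*Proof.* The restriction of $\pi^*$ to $I(s)$ is a policy for the modified SSP. By optimality, $c_y+M(1-a_y)\le c(s)+M(1-q(s,y))$, which is (1). The other two claims follow from $a_y\le1$ and $c_y\ge0$. ∎

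## 5 Termination Without Learning

A run may cross about $B/t$ short-sighted SSPs before it reaches $g$. We show that $\lceil n/t\rceil$ crossings suffice, none of them very unlikely. The idea is to cut one cycle out of the run in each crossing.

**Lemma 3.** *Let $\eta=1/(16nB^3)$. For every $s\in X$ there are states $s=s_0,s_1,\dots,s_k=g$ with $k\le\lceil\min(n,2B)/t\rceil$ and $q(s_r,s_{r+1})\ge\eta$ for all $r<k$.*

*Proof.* Let $\omega_0,\omega_1,\dots$ be a run from $s$, which reaches $g$ at time $T$ and then stays there. Since $\mathbb E[T]\le B$, we have $\Pr(T>2B)<1/2$.

Call a triple $0\le i\le j\le l<2B$ *bad* if $l<T$, $\omega_j=\omega_l$, and the spliced sequence
$$\omega_i,\dots,\omega_j,\omega_{l+1},\omega_{l+2},\dots$$
first leaves $I(\omega_i)$ at a state $y$ with $q(\omega_i,y)<\eta$.

Fix a triple. Continue $\omega_i,\dots,\omega_j$ as displayed if $\omega_l=\omega_j$, and by an independent run from $\omega_j$ otherwise. By the Markov property at time $l$, the result is distributed as a run from $\omega_i$. Hence the triple is bad with probability at most $n\eta$. There are at most $8B^3$ triples, and $8B^3n\eta=1/2$. So we can fix a run that has $T\le2B$ and no bad triple.

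Put $i_0=0$. Given $i_r<T$, let $s_r=\omega_{i_r}$, and let $Z_r\subseteq I(s_r)$ be the set of states visited from time $i_r$ until the run first leaves $I(s_r)$. Let $l$ be the last time at which the whole run is in $Z_r$. Choose a time $j$ in the stretch defining $Z_r$ with $\omega_j=\omega_l$. Let $i_{r+1}$ be the first time after $l$ at which the run is outside $I(s_r)$, and put $s_{r+1}=\omega_{i_{r+1}}$. The triple $(i_r,j,l)$ is not bad, so $q(s_r,s_{r+1})\ge\eta$. The construction ends with $s_k=g$ for some $k$.

The sets $Z_r$ are pairwise disjoint, because no state of $Z_r$ is visited from time $i_{r+1}$ on. If $r<k-1$, the stretch defining $Z_r$ does not exit at $g$, so it visits each of the distances $0,\dots,t-1$ from $s_r$ and $|Z_r|\ge t$. Therefore $(k-1)t+1\le\min(n,T)\le\min(n,2B)$. ∎

**Theorem 4.** *Let RANDOM-TARGET draw $M$ with $\Pr(M\ge x)=x^{-2}$ for $x\ge1$. For all $n$ and $B$, and every SSP in $\mathcal S(n,B)$, Algorithm 1 reaches $g$ with probability 1 and has expected cost at most*
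$$k\,(B+2)\,\big(2^{15}n^4B^{11}\big)^{k},\qquad\text{where } k=\lceil\min(n,2B)/t\rceil .$$

*Proof.* Suppose $q(s,y)\ge\eta$. A call at $s$ has target $y$ with probability at least $1/n$. Independently, it has $M\ge 2B/\eta=32nB^4$ with probability $(32nB^4)^{-2}$. When both happen, $a_y\ge\eta/2$ by Lemma 2. So the call ends at $y$ with probability at least $p=(2^{15}n^4B^{11})^{-1}$.

By Lemma 3, the goal is reached within $k$ calls with probability at least $p^k$ from every root. The expected number of calls is therefore at most $kp^{-k}$. Given the past, each call has expected cost at most $B+\mathbb E[M]=B+2$. ∎

This solver uses neither $n$ nor $B$. Randomization alone therefore gives Algorithm 1 a termination guarantee.

## 6 The Exponent of $B$

We now show that a constant penalty achieves the exponent
$$d=\Big\lceil\frac n{t+1}\Big\rceil=1+\Big\lfloor\frac{n-1}{t+1}\Big\rfloor .$$

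**Definition 4** (wide loop). A *loop* is a set $K\subseteq X$ that is exactly the set of states on some closed walk of positive length and positive probability under $\pi^*$. It is *wide* if $K\not\subseteq I(s)$ for some $s\in K$. For a family $\mathcal W$ of loops, $\nu(\mathcal W)$ is the largest number of pairwise disjoint members of $\mathcal W$. We write $\nu$ for this number when $\mathcal W$ consists of all wide loops.

A wide loop contains a state at each of the distances $0,\dots,t$ from some $s$, so it has at least $t+1$ states.

For $Y\subseteq X$, let $P_Y$ be the transition matrix of $\pi^*$ restricted to $Y$. Its spectral radius is less than 1. For $z\in[0,1]$ and $x\in Y$, define
$$\Delta_Y(z)=\det(\mathrm{Id}-zP_Y),\qquad \Gamma_Y(x;z)=\sum_{k\ge0}z^kP_Y^k(x,x),$$
with $\Delta_\emptyset=1$. Thus $\Gamma_Y(x):=\Gamma_Y(x;1)$ is the expected number of visits to $x$ made by a run from $x$ before it leaves $Y$. In particular, $\Gamma_X(x)\le B$.

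The *loop measure* of a set $K$ is
$$\Lambda_K(z)=\sum_{k\ge1}\frac{z^k}{k}\sum_{\substack{x_0,\dots,x_k=x_0\\ \{x_0,\dots,x_k\}=K}}\ \prod_{i<k}P_X(x_i,x_{i+1}).$$
It vanishes unless $K$ is a loop. The expansion $-\ln\Delta_Y(z)=\sum_{k\ge1} z^k\operatorname{tr}(P_Y^k)/k$ and Cramer's rule $\Gamma_Y(x;z)=\Delta_{Y\setminus\{x\}}(z)/\Delta_Y(z)$ give the standard identities
$$-\ln\Delta_Y(z)=\sum_{K\subseteq Y}\Lambda_K(z),\qquad \ln\Gamma_Y(x;z)=\sum_{K:\;x\in K\subseteq Y}\Lambda_K(z).\tag{2}$$

The next lemma rests on the following observation. At most time scales, the loops that carry substantial measure are disjoint.

**Lemma 5.** *Every family $\mathcal W$ of loops satisfies $\sum_{K\in\mathcal W}\Lambda_K(1)\le\nu(\mathcal W)\ln B+17n^3$.*

*Proof.* For $u\in(0,1]$ let $\sigma_K(u)=u\,\Lambda_K'(1-u)\ge0$, so that $\Lambda_K(1)=\int_0^1\sigma_K(u)\,du/u$. For $x,y\in X$, possibly equal, let $\sigma_{xy}=\sum_{K\ni x,y}\sigma_K$. Write $\|\cdot\|$ for the distance to the nearest integer.

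*Step 1: $\sigma_{xx}\le1$.* Let $F$ be the generating function of the first return time to $x$, so that $\Gamma_X(x;z)=1/(1-F(z))$. By (2), with $z=1-u$,
$$\sigma_{xx}=\frac{(1-z)F'(z)}{1-F(z)}.$$
Since $F$ is convex, the numerator is at most $F(1)-F(z)\le 1-F(z)$.

*Step 2: for every $u$,*
$$\sum_{K\in\mathcal W}\sigma_K\le\nu(\mathcal W)+2\sum_{x,y}\|\sigma_{xy}\|.\tag{3}$$
Call $K$ *heavy* if $\sigma_K>1/2$, and *light* otherwise. By Step 1, heavy sets are pairwise disjoint and have $\sigma_K\le1$. Those in $\mathcal W$ therefore contribute at most $\nu(\mathcal W)$.

Fix $x$ and put $\rho_x=\sum_y\|\sigma_{xy}\|$. Let $\mathbf K$ be a random set that equals each $K\ni x$ with probability $\sigma_K$, and is empty with the remaining probability. Then $\Pr(y\in\mathbf K)=\sigma_{xy}$. For $K^*=\{y:\sigma_{xy}>1/2\}$, the union bound gives $\Pr(\mathbf K\ne K^*)\le\rho_x$.

If $\rho_x<1/2$, then $K^*$ has probability above $1/2$, so it is not a light set containing $x$. The light sets containing $x$ then contribute at most $\rho_x$. If $\rho_x\ge1/2$, they contribute at most $1\le2\rho_x$. Summing over $x$ proves (3).

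*Step 3: $\int_0^1\|\sigma_{xy}\|\,du/u\le8n$.* By (2) and inclusion–exclusion,
$$\sum_{K\ni x,y}\Lambda_K=\ln\frac{\Delta_{X\setminus\{x\}}\,\Delta_{X\setminus\{y\}}}{\Delta_X\,\Delta_{X\setminus\{x,y\}}}.$$
As polynomials in $u=1-z$, the four determinants have at most $4n$ complex roots $\zeta$ in total, counted with multiplicity. None lies in $[0,1]$. Differentiating gives
$$\sigma_{xy}(u)=\sum_\zeta\pm \frac{u}{u-\zeta}.$$
Put $v=\ln(u/|\zeta|)$. The quotient $u/(u-\zeta)$ is within $1/(e^{|v|}-1)$ of 1 if $v>0$, and within the same distance of 0 if $v<0$. Hence
$$\|\sigma_{xy}(u)\|\le\sum_\zeta\min\Big\{\frac12,\ \frac1{e^{|v|}-1}\Big\}.$$
Each summand integrates over $v\in\mathbb R$ to $\ln3+2\ln\frac32<2$, and $dv=du/u$. This proves the claim.

*Step 4.* Integrating (3) against $du/u$ over $[1/B,1]$ gives at most $\nu(\mathcal W)\ln B+16n^3$. Moreover,
$$\sum_K\Lambda_K'(z)\le\sum_{k\ge1}\operatorname{tr}(P_X^k)\le nB,$$
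so the range $u<1/B$ contributes at most $n$. ∎

From now on let $M=4n^2B$. Call a pair $(s,y)$ with $y\in G_s$ *usable* if $q(s,y)\ge2c(s)/M$. By Lemma 2, a usable pair has $a_y\ge q(s,y)/2$.

For $U\subseteq X$, let $\nu_U$ be the largest number of pairwise disjoint wide loops of which at most one meets $U$. Finally, put $\gamma=e^{-17n^3}/(2(n+1)^n)$.

**Lemma 6.** *For every nonempty $U\subseteq X$ there are states $s_0\in U,\ s_1,\dots,s_k=g$, with $k\le n$, such that all pairs $(s_i,s_{i+1})$ are usable and the numbers $q_i=q(s_i,s_{i+1})$ satisfy:*

*(a) $\prod_{i\ge0}q_i\ge\gamma B^{-\nu_U}$; and*

*(b) $\prod_{i\ge j}q_i\ge\gamma\,c(s_j)B^{-d}$ for every $j<k$.*

*Proof.* Consider a run from a fixed state of $U$. An *attempt at $s$* starts at a visit to $s$ that is not inside an earlier attempt at $s$, and ends when the run leaves $I(s)$. Each attempt has expected cost $c(s)$ and makes $\Gamma_{I(s)}(s)$ visits to $s$ on average. A run from $s$ therefore makes
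$$R(s)=\Gamma_X(s)/\Gamma_{I(s)}(s)$$
attempts at $s$ on average, and $R(s)c(s)\le B$. A run from any other state makes no more attempts at $s$ on average.

An attempt at $s$ ends at some $y$ with $(s,y)$ unusable with probability at most $2nc(s)/M$. Summing over attempts and states, the probability that this ever happens is at most $2n^2B/M=1/2$.

Define the *route* of the run as follows. Let $s_0$ be the last state of $U$ that the run visits. Given $s_i\ne g$, let $s_{i+1}$ be the state at which the run first leaves $I(s_i)$ after its last visit to $s_i$. These states are distinct, so $k\le n$ and there are at most $(n+1)^n$ possible routes. Each $s_{i+1}$ is the end of an attempt at $s_i$. Hence some route with only usable pairs has probability
$$p\ge\frac1{2(n+1)^n}.$$

Fix this route. Put $Y_0=X$ and $Y_i=X\setminus(U\cup\{s_1,\dots,s_{i-1}\})$ for $1\le i<k$. Let
$$R_i=\Gamma_{Y_i}(s_i)\big/\Gamma_{Y_i\cap I(s_i)}(s_i),$$
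so that $R_0=R(s_0)$.

Fix $j<k$. Every run with this route splits into pieces of the following three kinds, where the weight of a walk is the product of its transition probabilities.

- The initial piece ends with the last visit to $s_j$. The total weight of all walks from the starting state to $s_j$ is at most $\Gamma_X(s_j)$.
- For $j\le i<k$, one piece leads from $s_i$ to $s_{i+1}$ with all inner states in $I(s_i)\setminus\{s_i\}$. The total weight of such walks is $q_i/\Gamma_{I(s_i)}(s_i)$.
- For $j<i<k$, one piece leads from this arrival at $s_i$ to the last visit to $s_i$. It is a closed walk inside $Y_i$, possibly of length zero. The total weight of such walks is $\Gamma_{Y_i}(s_i)$.

Multiplying these weights and using $\Gamma_{I(s_i)}(s_i)\ge\Gamma_{Y_i\cap I(s_i)}(s_i)$, we obtain
$$p\le R(s_j)\prod_{i>j}R_i\prod_{i\ge j}q_i.\tag{4}$$

By (2), $\ln R_i=\sum_{K\in\mathcal W_i}\Lambda_K(1)$, where $\mathcal W_i$ consists of the loops $K$ with $s_i\in K\subseteq Y_i$ and $K\not\subseteq I(s_i)$. These loops are wide, and no loop belongs to two of the families. Members of $\mathcal W_0$ contain $s_0$, and members of the other families avoid $U$.

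It follows that $\nu(\bigcup_i\mathcal W_i)\le\nu_U$. Lemma 5 and (4) with $j=0$ now give (a).

The loops in $\bigcup_{i>j}\mathcal W_i$ avoid $s_0$ and have at least $t+1$ states each, so at most $d-1$ of them are pairwise disjoint. Lemma 5, (4) and $R(s_j)\le B/c(s_j)$ give (b). ∎

Part (a) alone yields the exponent $\nu+1$. This can exceed $d$ when $t+1$ divides $n$, and the case analysis in the next proof removes the excess.

**Theorem 7.** *Let RANDOM-TARGET use $M=4n^2B$. On every SSP in $\mathcal S(n,B)$, Algorithm 1 has expected cost at most $e^{23n^3}B^{\min(d,\,\nu+1)}$.*

*Proof.* Let $W(s)$ be the expected remaining cost when a call starts at $s$, with $W(g)=0$. By Lemma 6 with $U=\{s\}$, the Markov chain of roots can reach $g$ from every $s$. Each call has finite expected cost, so $W$ is finite. Put $W_{\max}=\max_sW(s)$ and $D=W_{\max}-W\ge0$. We must bound $D(g)=W_{\max}$.

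The expected value of $D$ at the end of a call at $s$ equals $D(s)$ plus the expected cost of the call. Keep only the outcomes in which the call ends at its target, multiply by $|G_s|\le n$, and sum (1) over the targets. This gives
$$\sum_{y\in G_s}a_yD(y)\le n\big(D(s)+c(s)\big)+M\Big(\sum_{y\in G_s}a_y-1\Big).\tag{5}$$

The right side of (5) is at most $n(D(s)+2M)$. So every usable pair satisfies
$$q(s,y)\,\big(D(y)+2M\big)\le3n\,\big(D(s)+2M\big).$$

Let $L=\{x:D(x)<2M\}$, which is nonempty. If $g\in L$, then $W_{\max}<8n^2B$ and we are done, so assume $L\subseteq X$. For any nonempty $U\subseteq L$, multiply the last inequality along the states given by Lemma 6 and apply (a):
$$W_{\max}\le(3n)^n\cdot 4M\,\gamma^{-1}B^{\nu_U}\le e^{23n^3}B^{\nu_U+1}.\tag{6}$$
Since $\nu_U\le\nu$, this proves the bound with exponent $\nu+1$. For the exponent $d$ we distinguish two cases.

*Case 1: some $s\in L$ has two distinct states $y,y'$ in $G_s\cap L$.* Take $U=\{s,y,y'\}$, and suppose that $\nu_U\ge d$. Since $d(t+1)\ge n$, any $d$ disjoint wide loops have exactly $t+1$ states each and cover $X$. As at most one of them meets $U$, one of them contains all of $U$. That loop contains states at the distances $0,\dots,t-1$ from $s$, as well as $y$ and $y'$ at distance $t$. It therefore has at least $t+2$ states, a contradiction. Hence $\nu_U\le d-1$, and (6) gives the claim.

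*Case 2: $|G_s\cap L|\le1$ for all $s\in L$.* If $s\in L$, the last term of (5) is at most
$$M\sum_{y\in G_s\setminus L}a_y\le\frac12\sum_{y\in G_s}a_yD(y).$$
If $s\notin L$, it is at most $nM\le nD(s)/2$. Either way, $\sum_ya_yD(y)\le2n(D(s)+c(s))$. So every usable pair satisfies
$$q(s,y)\,D(y)\le4n\big(D(s)+c(s)\big).$$
Apply Lemma 6 with $U=\{s_0\}$, where $D(s_0)=0$. Iterating the last inequality and using (b),
$$D(g)\le\sum_{j<k}\frac{(4n)^{k-j}\,c(s_j)}{\prod_{i\ge j}q_i}\le n(4n)^n\gamma^{-1}B^d\le e^{23n^3}B^d .\qquad∎$$

## 7 Lower Bounds

We present two families of problems that are hard for every solver. The first matches the exponent of Theorem 7. The second is needed to match Theorem 4 when $B$ is small.

### A ladder of cycles

On a cycle of $t+1$ states, the root moves back by one position in each call. Every $t+1$ calls it therefore occupies a position from which the next lap cannot be told apart from a trap.

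**Theorem 8.** *Let $B>n$. For every solver there is an SSP in $\mathcal S(n,B)$, with two actions and unit costs, on which Algorithm 1 with $H=0$ has expected cost at least $\big(B/(3n(t+1))\big)^{d}$.*

*Proof.* Let $r=d-1$ and $\varepsilon=n/B$.

*The problem.* There is a trap $w$, which is the initial state, and there are levels $i=1,\dots,r$. Level $i$ is a directed cycle $x^i_0,\dots,x^i_t$, and we put $x_0^{r+1}=g$. The transitions are as follows.

- At $w$, both actions move to $x^1_0$ with probability $\varepsilon$ and otherwise stay at $w$.
- In a level, both actions advance along the cycle, except at $x^i_{t-1}$. There one action leads to $x^i_t$ and the other to $w$, the first action leading to the one with the smaller name.
- At $x^i_0$, the effect just described is replaced, with probability $\varepsilon$, by a *climb* to $x_0^{i+1}$.

There are $1+r(t+1)\le n$ non-goal states. The policy that avoids the trap pays $(t+1)/\varepsilon-t$ on average to go from $x^i_0$ to $x^{i+1}_0$. Hence $V^*\le(1+r(t+1))/\varepsilon\le B$ at every state. If $r=0$, the cost is $B/n$ and we are done, so assume $r\ge1$.

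*The names.* Fix the names of all states other than $w,x^1_t,\dots,x^r_t$, and reserve a pool of $2r^2$ further names. In the short-sighted SSP rooted at $x^i_0$, both $w$ and $x^i_t$ are goals, and no other state $x^{i'}_t$ appears. This SSP depends only on the unordered pair $\{\alpha,\beta\}$ of names given to $w$ and $x^i_t$. Say that $\alpha$ *beats* $\beta$ at level $i$ if the solver's policy heads for $\alpha$ with probability at least $1/2$. In each pair, at least one name beats the other.

Among any $2r$ names there are $r(2r-1)$ pairs, so one of these names beats at least $r$ others at level $i$. Thus at most $2r-1$ names in the pool beat fewer than $r$ others at that level. Since $r(2r-1)<2r^2$, some name beats at least $r$ others at every level. Give this name to $w$. Then give the states $x^i_t$ distinct names, each beaten by it at the corresponding level. Now every call rooted at some $x^i_0$ heads for the trap with probability at least $1/2$.

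*One stay in a level.* Condition on any history that ends with the agent entering level $i$. Its *stay* lasts until it climbs or falls into the trap.

We have $\delta(x^i_j,x^i_{j-1})=t$, with indices modulo $t+1$, because passing through $w$ is never a shortcut. So the calls that begin during the stay have roots $x^i_j,x^i_{j-1},x^i_{j-2},\dots$ for some $j$. Also, $x^i_t$ is at distance more than $t$ from every state outside the level. Thus no set $I(s)$ contains the whole level, and each call acts at $x^i_0$ at most once during the stay.

Let $J$ be the number of calls rooted at $x^i_0$ that begin during the stay. Each of them ends the stay with probability at least $1/2$, so $\mathbb E[J]\le2$. At most $(t+1)(J+1)$ calls act during the stay. The expected number of actions at $x^i_0$ is therefore at most $3(t+1)$, and the stay ends in a climb with probability at most $3(t+1)\varepsilon$.

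*The total cost.* After each departure from $w$, the agent reaches $g$ before returning to $w$ with conditional probability at most $p=(3(t+1)\varepsilon)^r$. If the expected cost is finite, then $g$ is reached with probability 1, so the expected number of departures is at least $1/p$. The expected number of actions at $w$ is then at least $1/(\varepsilon p)$, which is at least the stated bound. ∎

### A lock with shared traps

**Theorem 9.** *Let $N=\min(n,B)\ge8t$. For every solver there is a deterministic SSP in $\mathcal S(n,B)$, with $\lfloor n/2\rfloor+1$ actions and unit costs, on which Algorithm 1 with $H=0$ has expected cost at least $(n/2)^{N/(4t)}$. If the solver is deterministic, Algorithm 1 never terminates on this SSP.*

*Proof.* Let $m=\lfloor n/2\rfloor$ and $\ell=\lfloor N/(2t)\rfloor-1\ge N/(4t)$. Take a path $x_1,\dots,x_{(\ell+1)t},g$ and $m$ traps, one of which is the initial state. At a trap, all actions lead to $x_1$.

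On the path all actions advance, except at the states $x_{(i+1)t-1}$ for $i=1,\dots,\ell$. There the $m+1$ actions lead to $x_{(i+1)t}$ and to the $m$ traps, in the order of their names. There are at most $m+N/2\le n$ non-goal states, and $V^*\le N/2+1\le B$.

A call rooted at a trap ends at $x_t$. For $1\le i\le\ell$, a call rooted at $x_{it}$ ends at $x_{(i+1)t}$ with some probability $p_i$, and otherwise ends at a trap.

Assign a fixed set of names to the non-goal states uniformly at random. Given the short-sighted SSP rooted at $x_{it}$, each of its $m+1$ goals is equally likely to be $x_{(i+1)t}$. Hence $\mathbb E[p_i]=1/(m+1)$, and for some naming the average of the $p_i$ is at most $1/(m+1)$. For this naming, the AM–GM inequality gives $\prod_ip_i\le(m+1)^{-\ell}$.

Each pass from a trap succeeds with probability $\prod_ip_i$, so the expected cost is at least $(m+1)^\ell\ge(n/2)^{N/(4t)}$. For a deterministic solver every $p_i$ is 0 or 1, so the product is 0. ∎

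Both lower bounds also hold, up to a factor of 2 in the expected cost, if the solver is given the min-min heuristic (Bonet and Geffner 2003). Add to every action an outcome that reaches $g$ with a small probability $\xi$. The heuristic becomes 1 on all of $X$, the distances within $X$ are unchanged, and $V^*$ does not increase. The new outcomes account for probability $\xi$ times the expected cost of reaching $g$. So the proofs give expected costs of at least $1/(\varepsilon p+\xi)$ and $1/((m+1)^{-\ell}+\xi)$.

**Corollary 10.** *(i) For all $n,t\ge1$ and $B>n$, with $d=\lceil n/(t+1)\rceil$,*
$$\big(3n(t+1)\big)^{-d}\,B^{d}\ \le\ \mathrm{NL}(n,t,B)\ \le\ e^{23n^3}B^{d}.$$

*(ii) If $N=\min(n,B)\ge8t$, then*
$$(nB)^{N/(30t)}\ \le\ \mathrm{NL}(n,t,B)\ \le\ (nB)^{30N/t},$$
*and the upper bound is achieved without knowledge of $n$ or $B$.*

*Proof.* Part (i) combines Theorems 7 and 8.

In part (ii) we have $n,B\ge8$. The bound of Theorem 4 is then at most $(nB)^{12k}$, and $k\le2N/t+1\le17N/(8t)$. This gives the upper bound.

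For the lower bound, suppose first that $B\le n^4$. Then $n/2\ge n^{2/3}\ge(nB)^{2/15}$, and Theorem 9 applies. If $B>n^4$, then $N=n$ and $3n(t+1)\le n^2\le\sqrt B$. Theorem 8 gives a cost of at least $B^{d/2}\ge(nB)^{n/(5t)}$. ∎

## 8 Conclusion

We determined how much the choice of solver can do for short-sighted planning without learning. Aiming at a random goal of each short-sighted SSP guarantees termination on every SSP in $\mathcal S(n,B)$. With the right penalty it also attains the optimal worst-case exponent of $B$, which is $\lceil n/(t+1)\rceil$. Only disjoint loops that do not fit in sight raise this exponent above 1. Learning brings it down to 1 at every depth, whereas sight alone does so only when $t\ge n-1$.

Three questions remain open: (i) whether the exact exponent can be attained without knowing $B$; (ii) how far the factor $e^{23n^3}$ can be reduced; and (iii) how the exponent falls when the solver may carry a few bits from one call to the next.

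## References

Barto, A.; Bradtke, S.; and Singh, S. 1995. Learning to act using real-time dynamic programming. *Artificial Intelligence* 72.

Bertsekas, D., and Tsitsiklis, J. 1991. An analysis of stochastic shortest path problems. *Mathematics of Operations Research* 16(3).

Bonet, B., and Geffner, H. 2003. Labeled RTDP: Improving the convergence of real-time dynamic programming. In *ICAPS*.

Bose, P.; Carmi, P.; and Durocher, S. 2013. Bounding the locality of distributed routing algorithms. *Distributed Computing* 26.

Chen, D.; Devroye, L.; Dujmović, V.; and Morin, P. 2009. Memoryless routing in convex subdivisions: Random walks are optimal. arXiv:0911.2484.

Dabney, W.; Ostrovski, G.; and Barreto, A. 2021. Temporally-extended ε-greedy exploration. In *ICLR*.

Efroni, Y.; Ghavamzadeh, M.; and Mannor, S. 2020. Online planning with lookahead policies. In *NeurIPS*.

Efroni, Y.; Merlis, N.; Ghavamzadeh, M.; and Mannor, S. 2019. Tight regret bounds for model-based reinforcement learning with greedy policies. In *NeurIPS*.

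Freidlin, M., and Wentzell, A. 1984. *Random Perturbations of Dynamical Systems*. Springer.

Ikeda, S.; Kubo, I.; and Yamashita, M. 2009. The hitting and cover times of random walks on finite graphs using local degree information. *Theoretical Computer Science* 410.

Koenig, S., and Simmons, R. 1996. Easy and hard testbeds for real-time search algorithms. In *AAAI*.

Lawler, G., and Limic, V. 2010. *Random Walk: A Modern Introduction*. Cambridge University Press.

Le Jan, Y. 2011. *Markov Paths, Loops and Fields*. Springer.

Liu, Y., and Brunskill, E. 2018. When simple exploration is sample efficient. arXiv:1805.09045.

Osband, I.; Van Roy, B.; and Wen, Z. 2016. Generalization and exploration via randomized value functions. In *ICML*.

Pineda, L.; Wray, K.; and Zilberstein, S. 2017. Fast SSP solvers using short-sighted labeling. In *AAAI*.

Trevizan, F., and Veloso, M. 2012a. Short-sighted stochastic shortest path problems. In *ICAPS*.

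Trevizan, F., and Veloso, M. 2012b. Trajectory-based short-sighted probabilistic planning. In *NIPS*.

Trevizan, F., and Veloso, M. 2014. Depth-based short-sighted stochastic shortest path problems. *Artificial Intelligence* 216.

Whitehead, S. 1991. A complexity analysis of cooperative mechanisms in reinforcement learning. In *AAAI*.

Yoon, S.; Fern, A.; and Givan, R. 2007. FF-Replan: A baseline for probabilistic planning. In *ICAPS*.
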